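# A SHORT PROOF OF THE MULTI LEVEL SINGLE LINKAGE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Rinnooy Kan and Timmer on the number of local searches started by Multi Level Single Linkage. Their assumptions on the domain, the stationary points and the local search are retained, and the objective function needs only a Lipschitz gradient. One explicit half-ball replaces their uniform limit theorem, and the three thresholds $\sigma>0$, $\sigma>2$ and $\sigma>4$ are read off from a single inequality. Under the same assumptions we also show, without using basins, that every local minimum is found with probability 1, and that $\sigma>2$ already makes the number of searches finite with probability 1.

## 1. INTRODUCTION

Multi Level Single Linkage is analyzed in [Rinnooy Kan & Timmer 1985b] as a method for the problem

$$\min_{x\in S} f(x),\qquad S\subset\mathbb R^n. \tag{1}$$

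It draws a growing uniform sample from $S$ and starts a local search from those sample points that have no better sample point within a critical distance. The main result of that paper, its Theorem 1, says that for a suitable critical distance the searches become rare and eventually cease. Its Theorem 2 adds that no local minimum is missed.

The original proof rests on Section 3.2 of [Rinnooy Kan & Timmer 1985a]. Theorem 7 there concerns the fraction of a small ball on which $f$ is lower than at the centre. It shows that in the limit this fraction is at least $\frac12$, uniformly over centres away from the boundary and the stationary points. A probability bound is then derived for each auxiliary constant $\beta<\frac12$. The analysis of a noisy version of the method in [Jaiswal & Larson 2022, Lemmas 1 and 2] also passes through such a limit, and states a bound of order $k^{1-\sigma/2}$ for the probability of a search in iteration $k$. Other variants are treated in [Locatelli 1998] and [Larson & Wild 2018].

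The limit theorem can be dispensed with. Take the downhill half of a ball of radius $r$, reduce its radius by a fixed multiple of $r^2$, and move it downhill by the same amount. The resulting set consists entirely of better points, and its volume is known exactly. No limiting volume ratio or auxiliary constant $\beta$ is then needed.

The outline of the argument remains that of Rinnooy Kan and Timmer: find better points from a local expansion of $f$, bound the probability that the sample misses them, and count the searches near stationary points separately. None of their results is used.

Section 2 states the assumptions and proves both theorems. Section 3, which is not needed for those proofs, improves the threshold 4 and contains some concluding remarks.

## 2. MULTI LEVEL SINGLE LINKAGE

Let $m$ denote Lebesgue measure, $P$ the local search procedure, and $Y$ the set of stationary points of $f$. The method maintains a set $X^*\subset Y$ of stationary points found so far. Fix $\tau,\upsilon>0$. Let $Q_\tau$ consist of the points of $S$ at distance less than $\tau$ from its boundary. Let $Y_\upsilon$ and $X^*_\upsilon$ consist of the points of $S$ at distance less than $\upsilon$ from $Y$ and $X^*$, respectively.

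Throughout we make the standing assumptions of Rinnooy Kan and Timmer, except that they take $f$ to be twice continuously differentiable, which implies the Lipschitz condition in (A1).

**(A1)** $S$ is compact and convex with nonempty interior, and $\nabla f$ is Lipschitz on $S$ with constant $L>0$.

**(A2)** Distinct stationary points are more than $2\upsilon$ apart, so that $Y$ is finite. Every local minimum lies in the interior of $S\setminus Q_\tau$.

**(A3)** If $P$ is started at distance less than $\upsilon$ from a stationary point, that point is recognized and added to $X^*$.

The sample points $x_1,x_2,\dots$ are independent and uniform on $S$, and $N$ of them are drawn in each iteration. We call $y$ *better* than $x$ if $f(y)<f(x)$.

**Multi Level Single Linkage (iteration $k$).** Go through $x_1,\dots,x_{kN}$. Start $P$ from each point that lies outside $Q_\tau\cup X^*_\upsilon$ and has no better point among $x_1,\dots,x_{kN}$ at distance at most $r_k$. Record in $X^*$ the stationary points found.

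A point may serve as a starting point in several iterations, and each such search is counted. For a parameter $\sigma>0$, the critical distance is

$$r_k=\pi^{-1/2}\left(\Gamma\!\left(1+\frac n2\right)m(S)\,\frac{\sigma\log kN}{kN}\right)^{1/n}. \tag{2}$$

In other words, a ball of radius $r_k$ has measure $m(S)\,\sigma(\log kN)/(kN)$.

**THEOREM 1.** *Assume (A1)–(A3), and let $r_k$ be given by (2).*

*(a) For $\sigma>0$, the probability of a search from $x_i$ in iteration $k$ tends to 0 as $k\to\infty$, uniformly in $i\le kN$.*

*(b) For $\sigma>2$, the probability that iteration $k$ contains any search tends to 0.*

*(c) For $\sigma>4$, with probability 1 only finitely many searches are ever started.*

**PROOF.** No search starts in $Q_\tau$. By (A3), a search started in $Y_\upsilon$ adds a new point to $X^*$, so at most $|Y|$ iterations contain such a search. If $w_k$ is the probability that iteration $k$ is one of them, then $\sum_k w_k\le |Y|$.

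It remains to consider the compact set $M=S\setminus(Q_\tau\cup Y_\upsilon)$. The gradient does not vanish there, so we can fix $c>0$ with $\|\nabla f\|\ge L/c$ on $M$. For $x\in M$ and $0<r<\min\{\tau,1/c\}$, put $u=-\nabla f(x)/\|\nabla f(x)\|$ and consider the half-ball

$$H(x,r)=\{\,x+cr^2u+h \;:\; \|h\|\le r-cr^2,\ \ u^Th\ge0\,\}.$$

Every $y\in H(x,r)$ satisfies $\|y-x\|\le r$ and $u^T(y-x)\ge cr^2$. Hence $y\in S$ and

$$f(y)-f(x)\;\le\;\nabla f(x)^T(y-x)+\tfrac12Lr^2\;\le\;-Lr^2+\tfrac12Lr^2\;<\;0. \tag{3}$$

So for large $k$, any sample point in $H(x,r_k)$ prevents a search from $x$ in iteration $k$.

Write $s=kN$. By (2), a uniform point falls in $H(x,r_k)$ with probability exactly

$$p=\tfrac12(1-cr_k)^n\,\frac{\sigma\log s}{s},$$

whatever $x\in M$ may be. Since $r_k\log s\to0$, we have $(s-1)p=\frac\sigma2\log s-o(1)$. Conditioning on $x_i$, we obtain for all large $k$ and all $i\le s$

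$$\Pr\{x_i\in M\text{ and }P\text{ is started from }x_i\text{ in iteration }k\}\le(1-p)^{s-1}\le e^{-(s-1)p}\le 2s^{-\sigma/2}. \tag{4}$$

Thus the probability in (a) is at most $w_k+2s^{-\sigma/2}$, and the probability in (b) is at most $w_k+2s^{1-\sigma/2}$. The first bound tends to 0 for $\sigma>0$, and the second for $\sigma>2$. For $\sigma>4$ the second is summable over $k$. The number of iterations that contain a search then has finite expectation, and (c) follows. □

The companion theorem is originally proved by means of basins and components of level sets. It is enough to follow the best sample point in a fixed ball.

**THEOREM 2.** *Assume (A1)–(A3), and let $r_k$ be any critical distances tending to 0. With probability 1, every local minimum enters $X^*$ after finitely many iterations.*

**PROOF.** Let $x^*$ be a local minimum. Choose a closed ball $D\subset S\setminus Q_\tau$ with centre $x^*$ and radius less than $\upsilon$, so small that $x^*$ minimizes $f$ on a neighbourhood of $D$. Any other minimizer in $D$ would be stationary, so by (A2) there is none.

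With probability 1 the sequence $x_1,x_2,\dots$ is dense in $S$. In that case let $z_k$, for large $k$, be a best point among those of $x_1,\dots,x_{kN}$ that lie in $D$. Then $f(z_k)\to f(x^*)$, and so $z_k\to x^*$ by compactness. Eventually the ball of radius $r_k$ about $z_k$ lies in $D$, and therefore contains no better sample point.

The only stationary point within distance $\upsilon$ of $z_k$ is $x^*$. Hence either $x^*\in X^*$ already, or $P$ is started from $z_k$ and $x^*$ is added by (A3). □

## 3. THE THRESHOLD FOR FINITELY MANY SEARCHES

Summing (4) over all $k$ is wasteful, because successive iterations test nearly the same points against nearly the same sample. We can instead group the iterations into geometrically growing blocks, a standard device from proofs of the law of the iterated logarithm.

The methods of [Locatelli & Schoen 1996, 1999] avoid this repetition by testing each point only once, when it is drawn. As we recall, the condition $\sigma>2$ already appears in that setting. The next theorem concerns the original method, in which every point is tested in every iteration.

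**THEOREM 3.** *Assume (A1)–(A3), and let $r_k$ be given by (2) with $\sigma>2$. Then with probability 1 only finitely many searches are ever started.*

**PROOF.** As before, only searches from $M$ need attention. Fix $\theta\in(0,1)$ with $\theta\sigma>2$. For $j=0,1,\dots$ put $t=\theta^{-j}$, and let block $j$ consist of the iterations with $t\le kN<t/\theta$. Let $\rho$ be the radius of a ball of measure $m(S)\,\theta\sigma(\log t)/t$. Then $\rho\le r_k$ throughout the block.

Suppose that $j$ is large and that a search starts from $x_i\in M$ during block $j$. Then $i<t/\theta$, and by (3) the half-ball $H(x_i,\rho)$ contains none of $x_1,\dots,x_{\lceil t\rceil}$. At least $t-1$ of these points have an index other than $i$. The calculation leading to (4), with $t,\theta\sigma,\rho$ in place of $s,\sigma,r_k$, bounds the probability of this event by $2t^{-\theta\sigma/2}$ for each $i$. Hence block $j$ contains a search from $M$ with probability at most

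$$2\theta^{-1}t^{1-\theta\sigma/2}=2\theta^{-1}\,\theta^{\,j(\theta\sigma/2-1)}.$$

These bounds are summable over $j$. So with probability 1 only finitely many blocks contain such a search, and each block is finite. □

We conclude by noting that the exponent in (4) is exact when $m(M)>0$. Let $x\in M$, and let $y$ be a better point within distance $r$ of $x$. From $0>f(y)-f(x)\ge\nabla f(x)^T(y-x)-\frac12Lr^2$ we get $u^T(y-x)>-cr^2$. Thus $y$ lies in the half-ball

$$\{\,x-cr^2u+h \;:\; \|h\|\le r+cr^2,\ \ u^Th\ge0\,\}.$$

Since $M$ is disjoint from $Q_\tau\cup X^*_\upsilon$, a search starts from $x_i\in M$ whenever the other sample points miss this set, taken with $x=x_i$ and $r=r_k$. Given $x_i$, this has probability at least

$$\left(1-\tfrac12(1+cr_k)^n\,\frac{\sigma\log s}{s}\right)^{s-1}=(1+o(1))\,s^{-\sigma/2}.$$

Together with (4), this shows that the expected number of searches from $M$ in iteration $k$ is of exact order $k^{1-\sigma/2}$. The expected total of these searches, counting repetitions, is therefore finite if and only if $\sigma>4$. For $2<\sigma\le4$ the total is finite with probability 1 but has infinite expectation.
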